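\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\UA}{\textsc{UserAlign}}
\newcommand{\UAL}{\ensuremath{\textsc{UserAlign}_{\textsc{loss}}}}
\newcommand{\Yc}{\mathcal{Y}_{\mathrm{cand}}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}

\title{Bounding the Preference Queries of \UA{}\\ with One-Dimensional Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stopping-time theorem for \UA{}, a method of P\u{a}durean et al.\ that personalizes a generative model's response through pairwise comparisons. The existing proof imports a concentration bound in a Hessian norm and then estimates the inverse of that Hessian. We give a short, self-contained proof that works with one convex function of one variable. The idea is that a pair is queried only when the maximum likelihood estimate and another plausible parameter rank it in opposite orders. Every earlier comparison of that pair then widens the loss difference between the two parameters by a fixed amount, whatever the user answered. The argument recovers the full theorem with explicit constants. It also shows that the bound in terms of the tolerance $\epsilon$ holds for every sequence of answers and needs no curvature constant.
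\end{abstract}

\section{Introduction}\label{sec:intro}

Pairwise comparisons let a system learn what a user wants without asking the user to describe it. P\u{a}durean, Kamalaruban, Kotalwar, Gotovos, and Singla~\cite{useralign} use them to choose one of $K$ generated responses. Their main theorem~\cite[Theorem~2]{useralign} says that the loss-based variant of their method, \UAL{}, stops after $\mathcal{O}(\Omega K^2\log(\Omega K^2))$ queries with probability at least $1-\delta$. Here $\Omega$ is an instance parameter, defined in Eq.~\eqref{eq:omega}. The question behind this paper is: \emph{How much of the theory of logistic bandits does this bound need?}

The proof in~\cite{useralign} measures everything from the true preference parameter $\theta^\star$. It uses two results of Lee, Yun, and Jun~\cite{r2cs}: one places $\theta^\star$ in the confidence set, and the other encloses that set in an ellipsoid shaped by the Hessian at $\theta^\star$. It then bounds the ellipsoid's width in the queried direction with the Sherman--Morrison formula.

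We measure from the maximum likelihood estimate (MLE) instead. The excess loss of any parameter over the MLE is at least a sum of nonnegative terms, one per past query, in which the user's answers do not appear. We keep only the terms from the pair about to be queried. For this pair, the estimated score difference is at most $0$, while some plausible score difference exceeds $\epsilon$. The interval between them contains $[0,\epsilon]$, next to the origin, where the logistic function is steepest. Each retained term is therefore large, so there cannot be many of them. Our contributions are as follows:
\begin{itemize}
\item We prove the stopping-time theorem with explicit constants, and with the gap between responses taken in absolute value, which strengthens the printed statement. No matrices or self-concordance estimates appear. (Section~\ref{sec:theory})
\item We show that the printed statement follows from a deterministic bound that is free of the curvature constant. This bound also covers the practical variant of \UA{}. (Section~\ref{sec:practical})
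\item We include the proofs of coverage and correctness, so that the only outside result we use is Ville's inequality. (Appendix~\ref{app:proofs})
\end{itemize}

\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the stopping-time theorem.}
\label{tab:compare}
\small
\begin{tabular}{p{3.1cm}p{5cm}p{5cm}}
\toprule
\textbf{Step} & \textbf{Proof in~\cite{useralign}} & \textbf{This paper}\\
\midrule
Coverage of $\theta^\star$ & Theorem~1 of~\cite{r2cs}, which uses an online regret bound, a Freedman-type inequality, and self-concordance & Not needed for the printed statement; for the absolute gap, Ville's inequality as in~\cite{unified}\\
\midrule
Size of the confidence set & Lemma~6 of~\cite{r2cs}, in the Hessian norm at $\theta^\star$ & Optimality condition of the MLE\\
\midrule
Effect of repeating a pair & Cauchy--Schwarz inequality and Sherman--Morrison formula & Discard nonnegative terms and integrate a scalar inequality\\
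\midrule
Total number of queries & Sum over pairs & Sum over pairs\\
\bottomrule
\end{tabular}
\end{table}

The closest work is~\cite{useralign}, which contains the only earlier proof of the theorem that we know (see Table~\ref{tab:compare}). That proof belongs to the line of gap-based analyses of best-arm identification in linear and generalized linear bandits~\cite{lingape,glgape}. We retain its plan of bounding the queries of each pair and summing, as well as its proof of correctness.

For loss-based confidence sets, the closest work is a second paper of Lee, Yun, and Jun~\cite{unified}. Our coverage proof is the argument of their Theorem~3.1, written without PAC-Bayes notation. Its shrunken-ball device goes back to~\cite{blumkalai,foster}. Expanding the loss around the constrained MLE is also a known step. Together with self-concordance, it gives the ellipsoid of~\cite[Theorem~3.2]{unified}, which Zeng et al.~\cite{hybrid} adapt to best-arm identification with dueling feedback. That ellipsoid weights each comparison by the curvature at the MLE, which can be exponentially small in the norm bound. What we add is to skip the quadratic approximation and use the sign change that triggers a query.

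Several regret analyses of dueling bandits exploit the steepness of the logistic function near zero~\cite{di,ginop,sicdb}. They study other algorithms under stochastic feedback, and they remove the curvature constant from the leading term of the regret. Counting wide confidence intervals along a sample path is familiar from the least-squares analysis of Russo and Van Roy~\cite{eluder}. None of these results is used below.

\section{Problem Formulation}\label{sec:problem}

\textbf{Interaction.} We work in the setting of~\cite{useralign}, fixing the prompt and omitting it from the notation. A pool $\Yc$ contains $K\ge2$ responses, whose features $\phi(y)\in\mathbb{R}^d$ satisfy $\|\phi(y)-\phi(y')\|_2\le1$. The user has an unknown parameter $\theta^\star$ in the ball $\Ball:=\{\theta\in\mathbb{R}^d:\|\theta\|_2\le S\}$. When shown $y$ and $y'$, the user prefers $y$ with probability $\mu(\ip{\theta^\star}{\phi(y)-\phi(y')})$, conditionally on the past, where $\mu(u):=1/(1+e^{-u})$.

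\textbf{Objective.} Let $y^\star$ maximize $\ip{\theta^\star}{\phi(y)}$ over the pool. With probability at least $1-\delta$, where $\delta\in(0,1)$, the system should return a response whose score is within $\epsilon$ of that of $y^\star$. We want to bound the number of queries it makes. We assume $S\ge1$ and $0\le\epsilon\le S$. The proof in~\cite{useralign} uses the same normalization; see Appendix~\ref{app:statement}.

\section{Methodology}\label{sec:method}

This section recalls the algorithm and states the guarantees. All proofs are in Appendix~\ref{app:proofs}.

\textbf{Preliminaries.} Define
\[
\kappa:=\max_{y,y'\in\Yc}\frac{1}{\dot\mu(\ip{\theta^\star}{\phi(y)-\phi(y')})},
\qquad
\Delta:=\min_{y\ne y'\in\Yc}\bigl|\ip{\theta^\star}{\phi(y)-\phi(y')}\bigr| .
\]
We assume $\max\{\epsilon,\Delta\}>0$ and set
\begin{equation}\label{eq:omega}
\Omega:=\frac{S^2\kappa}{\max\{\epsilon,\Delta\}^2}\Bigl(d+\log\frac1\delta\Bigr).
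\end{equation}
Since $\kappa\ge4$ and $\max\{\epsilon,\Delta\}\le S$, we have $\Omega\ge4$. This $\Omega$ is never larger than the one in~\cite{useralign}; see Appendix~\ref{app:statement}.

\subsection{Theoretical Guarantees for \UAL{}}\label{sec:theory}

Round $s=0,1,\dots$ compares an incumbent $y_s^{(1)}$ with a challenger $y_s^{(2)}$. Write $z_s:=\phi(y_s^{(2)})-\phi(y_s^{(1)})$, and let $w_s=1$ if the challenger wins and $w_s=0$ otherwise. With $m(u):=\log(1+e^u)$, so that $m'=\mu$, the negative log-likelihood before round $t$ is
\begin{equation}\label{eq:loss}
\Ls_t(\theta):=\sum_{s<t}\bigl[m(\ip{\theta}{z_s})-w_s\ip{\theta}{z_s}\bigr].
\end{equation}

\textbf{Algorithm.} Round $t$ of \UAL{} has three steps, with ties broken arbitrarily.
\begin{enumerate}
\item Compute a minimizer $\hth_t$ of $\Ls_t$ over $\Ball$, and the confidence set
\begin{gather*}
\Theta_t:=\{\theta\in\Ball:\Ls_t(\theta)-\Ls_t(\hth_t)\le\beta_t\},\\
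\beta_t:=10d\log\Bigl(e+\frac{St}{4d}\Bigr)+2(e-2+S)\log\frac1\delta .
\end{gather*}
\item Let $y_t^{(1)}$ maximize $\ip{\hth_t}{\phi(y)}$ over $\Yc$. Let $(y_t^{(2)},\tth_t)$ maximize $\ip{\theta}{\phi(y)-\phi(y_t^{(1)})}$ over $(y,\theta)\in\Yc\times\Theta_t$, and call the maximum $B(t)=\ip{\tth_t}{z_t}$.
\item If $B(t)\le\epsilon$, stop and return $y_t^{(1)}$. Otherwise, query the pair and record $w_t$.
\end{enumerate}
The stopping round $\tau$ equals the number of queries.

\textbf{Theoretical analysis.} The next three statements are numbered as their counterparts in~\cite{useralign}. The first two give coverage and correctness.

\begin{proposition}\label{prop:cover}
The event $\mathcal{E}$ that $\theta^\star\in\Theta_t$ in every round $t$ has probability at least $1-\delta$.
\end{proposition}

\begin{theorem}\label{thm:correct}
On $\mathcal{E}$, the response returned by \UAL{} satisfies $\ip{\theta^\star}{\phi(y^\star)-\phi(y_\tau^{(1)})}\le\epsilon$.
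\end{theorem}

The main theorem bounds the stopping time on the same event.

\begin{theorem}\label{thm:main}
On $\mathcal{E}$, and hence with probability at least $1-\delta$, \UAL{} stops with
\[
\tau\le 81\,\Omega K^2\log\bigl(81\,\Omega K^2\bigr).
\]
\end{theorem}

\subsection{Arbitrary Feedback and the Practical Confidence Set}\label{sec:practical}

The practical variant \UA{} restricts the search for a challenger to parameters that agree with all past answers. In step~2, it replaces $\Theta_t$ by
\[
\{\theta\in\Theta_t:(2w_s-1)\ip{\theta}{z_s}\ge0\text{ for all }s<t\},
\]
or by $\{\hth_t\}$ if this set is empty. The theorems of~\cite{useralign} do not cover this variant. The part of our argument that concerns $\epsilon$ uses neither $\theta^\star$ nor the maximality of $\tth_t$, so it applies unchanged.

\begin{theorem}\label{thm:sure}
Let $\epsilon>0$ and $\Omega_0:=S^2(d+\log\frac1\delta)/\epsilon^2$. For every sequence of answers, both \UAL{} and \UA{} stop with
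\[
\tau\le121\,\Omega_0K^2\log\bigl(121\,\Omega_0K^2\bigr).
\]
\end{theorem}

\section{Concluding Discussions}\label{sec:conclusion}

We derived the stopping-time theorem of~\cite{useralign} from the optimality condition of the MLE and a scalar convexity estimate. The proof separates the roles of the assumptions. The preference model is needed for correctness and for the improvement from a large gap, whereas termination for $\epsilon>0$ follows from the query rule alone.

Three limitations remain. First, we keep the factor $K^2$, because we discard what the comparisons of one pair reveal about other pairs. Second, as in the original theorem, the MLE is assumed to be computed exactly. Third, Theorem~\ref{thm:sure} guarantees only that the practical variant terminates. It does not establish that variant's correctness under noisy answers or explain the small query counts observed in~\cite{useralign}.

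\appendix

\section{Table of Contents}

\begin{itemize}
\item Appendix~\ref{app:statement} checks that our statements imply the original theorem.
\item Appendix~\ref{app:proofs} proves all results of Section~\ref{sec:method}.
\end{itemize}

\section{Additional Details on the Original Statement}\label{app:statement}

\textbf{Gap and curvature.} In~\cite{useralign}, the gap is the minimum of $\ip{\theta^\star}{\phi(y)-\phi(y')}$ over ordered pairs $y\ne y'$, with no absolute value. Swapping $y$ and $y'$ shows that this minimum is at most $0$, so the denominator of the printed $\Omega$ is $\epsilon^2$. The curvature constant there is a maximum over all prompts and responses, so it is at least our $\kappa$. The printed $\Omega$ is therefore at least our $\Omega$ and at least $4\Omega_0$. Thus each of Theorems~\ref{thm:main} and~\ref{thm:sure} implies the printed theorem. Theorem~\ref{thm:main} also covers the stronger reading with the absolute gap, including the case $\epsilon=0<\Delta$.

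\textbf{Normalization.} The last paragraph of the proof in~\cite{useralign} takes $\epsilon\le S$ and $S\ge1$. The first condition loses nothing, since $B(0)\le S$ gives $\tau=0$ for larger $\epsilon$. Some lower bound on $S$ is necessary. Take $d=1$, two responses with feature difference $1$, $\theta^\star=0$, and $\epsilon=S/2$. Then $\Omega=16(1+\log\frac1\delta)$ does not depend on $S$. However, $\Ls_t$ varies by at most $2St$ on $\Ball$, and $\beta_t\ge10$. So $\Theta_t=\Ball$ and $B(t)=S$ for all $t\le5/S$, which gives $\tau>5/S$.

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cover}}]
We follow~\cite[Theorem~3.1]{unified}. Let the rounds continue past $\tau$, so that $\Ls_t$ is defined for all $t$. For fixed $\theta$, the likelihood ratio $e^{\Ls_t(\theta^\star)-\Ls_t(\theta)}$ is a nonnegative martingale starting at $1$. By Tonelli's theorem, so is its average $Z_t$ over $\theta$ uniform on $\Ball$. Ville's inequality~\cite{ville} states that every such martingale satisfies $\mathbb{P}[\exists t:Z_t\ge1/\delta]\le\delta$.

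Put $\rho:=1/(e+\frac{St}{4d})$. The set $(1-\rho)\hth_t+\rho\Ball$ lies in $\Ball$ and occupies a fraction $\rho^d$ of its volume. Its points are within $2\rho S$ of $\hth_t$. The loss $\Ls_t$ is $t$-Lipschitz, because $|\mu-w_s|\le1$ and $\|z_s\|_2\le1$. On this set, therefore, $\Ls_t\le\Ls_t(\hth_t)+2\rho St\le\Ls_t(\hth_t)+8d$, and so
\[
Z_t\ge\rho^d\exp\bigl(\Ls_t(\theta^\star)-\Ls_t(\hth_t)-8d\bigr).
\]
Whenever $Z_t<1/\delta$, it follows that
\[
\Ls_t(\theta^\star)-\Ls_t(\hth_t)\le d\log\tfrac1\rho+8d+\log\tfrac1\delta\le\beta_t ,
\]
where we used $\log\frac1\rho\ge1$ and $2(e-2+S)\ge1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:correct}}]
This is the argument of~\cite{useralign}. On $\mathcal{E}$, the round $\tau$ is finite by Theorem~\ref{thm:main}, and $(y^\star,\theta^\star)$ is feasible in the maximization defining $B(\tau)$. Hence $\ip{\theta^\star}{\phi(y^\star)-\phi(y_\tau^{(1)})}\le B(\tau)\le\epsilon$.
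\end{proof}

\noindent\textbf{Proof sketch of Theorem~\ref{thm:main}.} Let $n_t$ be the number of rounds $s<t$ that queried the same unordered pair as round $t$. There are two steps:
\begin{itemize}
\item Lemma~\ref{lem:pair} bounds $n_t$ in every round that makes a query.
\item Lemma~\ref{lem:count} turns a bound on $n_t$ into a bound on $\tau$.
\end{itemize}
Both lemmas are deterministic.

\begin{lemma}\label{lem:pair}
If round $t$ makes a query, then:
\begin{enumerate}
\item[(a)] $n_t\,\epsilon^2\le12S\beta_t$;
\item[(b)] $n_t\,\Delta^2\le8\kappa\beta_t$, provided that $\theta^\star\in\Theta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pair}}]
Let $D(u,b):=m(u)-m(b)-\mu(b)(u-b)$. Convexity of $m$ gives $D\ge0$, and $m(-u)=m(u)-u$ gives $D(-u,-b)=D(u,b)$. Put $b:=\ip{\hth_t}{z_t}$ and $h(u):=D(u,b)$.

Take any $\theta\in\Theta_t$. Since $\hth_t$ minimizes $\Ls_t$ over the convex set $\Ball$, we have $\ip{\nabla\Ls_t(\hth_t)}{\theta-\hth_t}\ge0$. Therefore
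\begin{align}
\beta_t&\ge\Ls_t(\theta)-\Ls_t(\hth_t)-\ip{\nabla\Ls_t(\hth_t)}{\theta-\hth_t}\notag\\
&=\sum_{s<t}D\bigl(\ip{\theta}{z_s},\ip{\hth_t}{z_s}\bigr)\;\ge\;n_t\,h(\ip{\theta}{z_t}).\label{eq:key}
\end{align}
The equality holds because the answers enter Eq.~\eqref{eq:loss} only through linear terms, which cancel. The last step keeps the $n_t$ rounds on the current pair, for which $z_s=\pm z_t$.

(a) The incumbent is best under $\hth_t$, so $b\le0$ and $\mu(b)\le\frac12$. For $u\ge0$, the inequality $e^u\ge1+u$ then gives
\[
h'(u)=\mu(u)-\mu(b)\ge\frac12-\frac1{1+e^u}\ge\frac{u}{2(2+u)} .
\]
Thus $h$ is increasing on $[0,\infty)$, and $h'(u)\ge u/(6S)$ on $[0,S]$. Since the round makes a query, $\ip{\tth_t}{z_t}>\epsilon$. Applying Eq.~\eqref{eq:key} to $\tth_t$ yields
\begin{equation}\label{eq:eps}
\beta_t\ge n_t\,h(\epsilon)\ge n_t\Bigl(h(0)+\frac{\epsilon^2}{12S}\Bigr).
\end{equation}
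As $h(0)\ge0$, this proves (a).

(b) Put $g:=\ip{\theta^\star}{z_t}$. The two responses are distinct because $B(t)>0$, so $|g|\ge\Delta$. The function $\dot\mu$ is even and decreases on $[0,\infty)$, so $h''=\dot\mu\ge\dot\mu(g)\ge1/\kappa$ between $0$ and $g$. By strong convexity on this interval,
\[
0\le h(g/2)\le\frac{h(0)+h(g)}2-\frac{g^2}{8\kappa}.
\]
We have $n_th(0)\le\beta_t$ by Eq.~\eqref{eq:eps}, and $n_th(g)\le\beta_t$ by Eq.~\eqref{eq:key} applied to $\theta^\star$. Multiplying the display by $n_t$ proves (b).
\end{proof}

\begin{lemma}\label{lem:count}
Let $c\ge1$ and $M:=(c+1)K^2$. If $n_t\le c\log(e+t)$ in every round $t$ that makes a query, then $\tau\le M\log M$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:count}}]
Suppose that the first $T$ rounds all make queries. Applying the hypothesis to the last query of each pair among these rounds shows that no pair is queried more than $(c+1)\log(e+T)$ times. There are at most $K^2/2$ unordered pairs of distinct responses, so
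\[
2T\le M\log(e+T)\le M\log M+(e+T)-M .
\]
The second step is $\log v\le v-1$ at $v=(e+T)/M$. Since $M\ge e$, we get $T\le M\log M$.
\end{proof}

\begin{proof}[\textbf{Full Proof of Theorem~\ref{thm:main}}]
Since $S\ge1$, we have $2(e-2+S)\le4S$ and $\log(e+\frac{St}{4d})\le\log S+\log(e+t)\le S\log(e+t)$. Hence
\begin{equation}\label{eq:beta}
\beta_t\le10S\Bigl(d+\log\frac1\delta\Bigr)\log(e+t).
\end{equation}
On $\mathcal{E}$, both parts of Lemma~\ref{lem:pair} apply to every round that makes a query. Using $\kappa\ge4$ and $S\ge1$, they give
\[
n_t\le\frac{8S\kappa\beta_t}{\max\{\epsilon,\Delta\}^2}\le80\,\Omega\log(e+t).
\]
Lemma~\ref{lem:count} with $c=80\,\Omega$ completes the proof, since $c+1\le81\,\Omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sure}}]
The proof of Lemma~\ref{lem:pair}(a) uses only that $\hth_t$ minimizes $\Ls_t$ over $\Ball$, that $\tth_t\in\Theta_t$, and that $\ip{\hth_t}{z_t}\le0\le\epsilon<\ip{\tth_t}{z_t}$. These facts hold in every querying round of either algorithm, for any answers. With Eq.~\eqref{eq:beta}, we obtain $n_t\le120\,\Omega_0\log(e+t)$. Since $\Omega_0\ge1$, Lemma~\ref{lem:count} with $c=120\,\Omega_0$ gives the claim.
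\end{proof}

\end{document}
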